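# THE FIRST LINE: OPTIMAL TRANSPORTATION NETWORKS OF SMALL LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what an optimal transportation network in the sense of Buttazzo and Stepanov looks like when the admissible length $\alpha$ is small. The city is a bounded convex domain in $\mathbb R^n$, $n\ge2$, with distinct densities of homes and of workplaces. If these have equal mass and belong to $L^{2n/(n+1)}$, then every sufficiently short optimal network is a single arc, whose total curvature tends to zero with $\alpha$. The exponent is sharp: for $1\le p<2n/(n+1)$ and a generic difference of densities of equal mass in $L^p$, every continuum of length at most one is a limit of rescaled optimal networks. For bounded densities of equal mass, the short arc is $C^{1,1}$ and saves an amount of order $\alpha^{(n+1)/2}$. For integrable densities of different mass, short optimal networks are arcs or tripods, and tripods do occur.

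**Contents.** 1. Introduction. 2. Preliminaries. 3. Auxiliary constructions. 4. The saving. 5. Absence of branching points. 6. Sharpness of the exponent. 7. Unequal masses.

## 1. Introduction

Consider a city occupying a bounded open convex set $\Omega\subset\mathbb R^n$, $n\ge2$, with nonnegative densities $\varphi^+,\varphi^-\in L^1(\Omega)$ of homes and of workplaces. We put $f:=\varphi^+-\varphi^-$ and assume $f\ne0$. A *network* is a nonempty compact connected set $\Sigma$. Walking is paid for by the distance and riding is free, so a trip from $x$ to $y$ costs
$$d_\Sigma(x,y):=\min\{|x-y|,\ \rho_\Sigma(x)+\rho_\Sigma(y)\},\qquad \rho_\Sigma:=\operatorname{dist}(\cdot,\Sigma).$$
Following Buttazzo and Stepanov [5], let $MK(f,\Sigma)$ be the minimum of $\int d_\Sigma\,d\gamma$ over finite positive measures $\gamma$ whose marginals satisfy $\pi^+_\#\gamma-\pi^-_\#\gamma=f$ outside $\Sigma$. A network is *optimal* for the budget $\alpha>0$ if it solves
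$$\min\{MK(f,\Sigma):\ \Sigma\subset\bar\Omega\text{ a network},\ \mathcal H^1(\Sigma)\le\alpha\}.\tag{1}$$
Solutions exist by [5, Theorem 3.1]. For $\varphi^-=0$ this is the average distance problem of [4].

For a fixed budget much is known. In the plane, with densities in $L^p$, $p>4/3$, optimal networks are finite trees with triple junctions [5]. After the contributions [14, 17, 8, 13], O'Brien [12] proved this in every dimension, for measures giving mass $o(r)$ to balls of radius $r$. He also bounded the number of endpoints in terms of the budget and of the barycentre field of the minimizer. Corners can occur even for smooth densities [16]. The limit $\alpha\to\infty$ of the average distance problem is studied in [10].

We ask the opposite question: *what does a city build first?* The only earlier statements on it that we know are Lemma 4.2 of [5], by which arbitrarily short networks have some users, and the expectation of Aldous and Barthelemy [1] that a very short average distance minimizer for an isotropic density is a segment.

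When the masses are equal, a short network has two kinds of users. Those who live or work within distance $O(\alpha)$ of it have mass $O(\alpha^{n/p'})$ if $f\in L^p$, and they may favour any shape. Those who accept a detour of width $\sqrt\alpha$ on a long walk have mass of order at least $\alpha^{(n-1)/2}$, and they favour a straight line. The two orders agree at
$$p_*:=\frac{2n}{n+1}.$$
This exponent, equal to $4/3$ in the plane, is a technical hypothesis in [5]. We show that for short networks it is an exact threshold.

* If $\int f=0$ and $f\in L^{p_*}$, every sufficiently short optimal network is an almost straight arc. It is $C^{1,1}$ if $f$ is bounded (Theorem 5.1).
* If $1\le p<p_*$, then for a generic $f\in L^p$ with $\int f=0$ the rescaled optimal networks accumulate, as $\alpha\to0$, at every network of length at most one. The number of their noncut points is unbounded (Theorem 6.1).
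* If $\int f\neq0$, no integrability beyond $L^1$ is needed. Short optimal networks are arcs or tripods, in every dimension (Theorem 7.1).

Section 4 estimates the saving for equal masses. It also gives the exact constant for a class of mirror symmetric cities in dimensions two and three.

## 2. Preliminaries

We write $\hat a:=a/|a|$, $p'$ for the conjugate exponent, $\omega_d$ for the volume of the unit ball of $\mathbb R^d$, and $d_H$ for the Hausdorff distance. Constants $c,C>0$ do not depend on $\alpha$ or on the optimal network. Likewise, $o(1)$ as $\alpha\to0$ is uniform over optimal networks.

A point $z\in\Sigma$ is *noncut* if $\Sigma\setminus\{z\}$ is connected. In a finite tree these are the endpoints. A *tripod* is a union of three arcs with a common end and otherwise disjoint. The *total curvature* of an arc is the total variation of its unit tangent. We recall the following facts on networks of finite positive length.

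(a) They are arcwise connected and locally connected. If $z\in\Sigma\not\subset B_r(z)$, then $\mathcal H^1(\Sigma\cap B_r(z))\ge r$. The networks of length at most $\alpha$ in a given compact set form a $d_H$-compact family (see [2]).

(b) A noncut point has relatively open neighbourhoods $D_j\subset\Sigma$ with $\operatorname{diam}D_j\to0$ and $\Sigma\setminus D_j$ connected [5, Lemma 6.1].

(c) There are at least two noncut points, and no proper subcontinuum contains all of them [11, Theorem 6.6 and Corollary 6.7]. Joining them one after another shows that a network with $N<\infty$ noncut points is a union of at most $N-1$ nonoverlapping arcs. It is an arc if $N=2$ and a tripod if $N=3$.

The function $d_\Sigma$ is a pseudo-distance, and $|x-y|-\operatorname{diam}\Sigma\le d_\Sigma(x,y)\le|x-y|$. Put $b:=\int f$ and fix $z\in\Sigma$. By Kantorovich duality, $MK(f,\Sigma)$ is the usual cost of transporting $f^++b^-\delta_z$ to $f^-+b^+\delta_z$ for this pseudo-distance, and
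$$MK(f,\Sigma)=\max\Big\{\int vf:\ \operatorname{Lip}v\le1,\ v=0\text{ on }\Sigma\Big\}.\tag{2}$$
These descriptions apply to all networks in $\mathbb R^n$ and to all compactly supported finite signed measures $f$. For $b=0$ we write $MK(f)$ for the cost without a network.

Replacing $v$ by $\operatorname{sign}(v)(|v|-d_H(\Sigma,\Sigma'))^+$ in (2) gives
$$|MK(f,\Sigma)-MK(f,\Sigma')|\le\|f\|_1\,d_H(\Sigma,\Sigma').\tag{3}$$

The projection onto $\bar\Omega$ increases neither the length of $\Sigma$ nor the function $\rho_\Sigma$ on $\bar\Omega$. Truncating test functions between $\pm\rho_\Sigma$ then shows that it does not increase $MK(f,\Sigma)$. So a solution of (1) is also optimal among networks that leave $\bar\Omega$.

Finally, for nonzero vectors $a,a'$,
$$|a-a'|\ge|a|+|a'|-h\quad\Longrightarrow\quad|\hat a+\hat a'|^2\le2h\Big(\frac1{|a|}+\frac1{|a'|}\Big),\tag{4}$$
because $|a||a'||\hat a+\hat a'|^2=(|a|+|a'|)^2-|a-a'|^2$.

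## 3. Auxiliary constructions

We first separate passengers from pedestrians, as in [5, Lemma 4.1] and [17, Proposition 8.2].

**Lemma 3.1.** *Let $\Sigma$ be a network and $\rho:=\rho_\Sigma$. There are densities $0\le\varphi_s^\pm\le f^\pm$ with $\int\varphi_s^+-\int\varphi_s^-=\int f$ such that, for $\varphi_s:=\varphi_s^++\varphi_s^-$:*

*(i) $MK(f,\Sigma')-MK(f,\Sigma)\le\int(\rho_{\Sigma'}-\rho)\varphi_s$ for every network $\Sigma'$;*

*(ii) $|x-y|\ge\rho(x)+\rho(y)$ for all $x\in A:=\operatorname{supp}\varphi_s^+$ and $y\in B:=\operatorname{supp}\varphi_s^-$;*

*(iii) if $\int f=0$, then $MK(f)-MK(f,\Sigma)\le m\operatorname{diam}\Sigma$, where $m:=\int\varphi_s^+=\int\varphi_s^-$.*

*Proof.* Take an optimal plan between $f^++b^-\delta_z$ and $f^-+b^+\delta_z$. Let $\gamma_r$ be its restriction to $\{|x-y|<\rho(x)+\rho(y)\}$. The marginals of $\gamma_r$ do not charge $\Sigma$, so $\varphi_s^\pm:=f^\pm-\pi^\pm_\#\gamma_r\ge0$. We have
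$$MK(f,\Sigma)=\int|x-y|\,d\gamma_r+\int\rho\,\varphi_s .$$
Hence every 1-Lipschitz function $v$ satisfies
$$\int vf\le MK(f,\Sigma)+\int(v-\rho)\varphi_s^++\int(-v-\rho)\varphi_s^-.$$

For (i), take $v$ optimal in (2) for $\Sigma'$, and use $|v|\le\rho_{\Sigma'}$. If $v$ is optimal for $\Sigma$, the inequality forces $v=\rho$ on $A$ and $v=-\rho$ on $B$, which gives (ii). For (iii), take a Kantorovich potential of $MK(f)$ with $\min_\Sigma v=0$, so that $-\rho\le v\le\rho+\operatorname{diam}\Sigma$. □

Now let $\Sigma$ be optimal, with $M:=\int\varphi_s>0$. By (i), $\Sigma$ minimizes $\int\rho_{\Sigma'}\varphi_s$ among networks of length at most $\alpha$. Its length equals $\alpha$, since otherwise a short segment directed towards a point of $\operatorname{supp}\varphi_s\setminus\Sigma$ would lower this integral.

Place the origin on $\Sigma$. Let $k$ be a Borel nearest point projection onto $\Sigma$, and let $w(x):=(x-k(x))/\rho(x)$ for $x\notin\Sigma$. Define the measures $\psi:=k_\#\varphi_s$ and $V:=k_\#(w\varphi_s)$, so that $|V|\le\psi$. Set
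$$\lambda:=\frac1\alpha\int w\cdot k\ \varphi_s,\qquad \Lambda:=\sup_E\Big|\int_Ew\,\varphi_s\Big|=\max_{|e|=1}\int(w\cdot e)^+\varphi_s .$$
The proximity of the passengers to the network is measured by
$$\varepsilon:=\frac1M\int\sigma\varphi_s,\qquad \sigma:=\min\{1,\alpha/\rho\}.$$
For every $R>0$,
$$\varepsilon\le\frac1R+\frac1M\int_{B_{(R+1)\alpha}}|f|.\tag{5}$$

The next lemma follows the usual first variation method for this problem; see [3, 6, 8, 12, 13]. Lower bounds like (iii) go back to [5, Proposition 7.1]; see also [12, Theorem 1.3]. The new point is (ii): when $\varepsilon$ is small, the multiplier $\lambda$ is almost the largest force that any group of passengers can exert.

**Lemma 3.2.** *In the above setting:*

*(i) $\int w\varphi_s=0$;*

*(ii) $\lambda\ge\Lambda-4\varepsilon M$ and $\Lambda\ge M/(2n)$;*

*(iii) $|V(\{z\})|\ge\lambda$ for every noncut point $z$;*

*(iv) if $g:[0,l]\to\Sigma$ is an arc parametrized by length and $\Sigma\setminus g((0,l])$ is a network, then $\lambda g'(r)=V(g((r,l]))$ for a.e. $r$.*

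*Proof.* Let $\Sigma'$ be a network of length at most $\alpha$, let $k':\Omega\to\Sigma'$ be Borel, and put $h:=k'-k$. Minimality gives $\int(|x-k-h|-|x-k|)\varphi_s\ge0$. Since
$$|a-h|-|a|+\hat a\cdot h\le\min\{2|h|,|h|^2/(2|a|)\},$$
we obtain
$$\int w\cdot h\ \varphi_s\le\int\min\Big\{2|h|,\frac{|h|^2}{2\rho}\Big\}\varphi_s.\tag{6}$$
For fixed $\alpha$ and $\Sigma$, the right side is $o(t)$ when $|h|\le Ct$ and $t\to0$, by dominated convergence. Translations of $\Sigma$ therefore give (i).

For (ii), take $e$ attaining $\Lambda$ and $\Sigma':=[0,\alpha e]$. Let $k':=\alpha e$ where $w\cdot e>0$, and $k':=0$ elsewhere. Then $|h|\le2\alpha$, and (6) yields $\alpha\Lambda-\alpha\lambda\le4\alpha\varepsilon M$. The bound on $\Lambda$ follows by summing over the $2n$ signed coordinate directions.

Suppose next that $\mathcal H^1(\Sigma')\le\alpha-\ell$, where $\ell$ has either sign, and that $|\ell|+|h|\le Ct$. Apply (6) to the dilation of $\Sigma'$ and $k'$ by the factor $\alpha/(\alpha-\ell)$. The displacement becomes $h+\ell k/\alpha+O(t^2)$, so
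$$\int w\cdot h\ \varphi_s+\lambda\ell\le o(t).\tag{7}$$

For (iii), take $D_j$ as in (b), and let $\Sigma':=\Sigma\setminus D_j$ and $\ell=t:=\mathcal H^1(D_j)\to0$. By (a), every point of $D_j$ is within distance $\ell$ of $\Sigma'$. Let $k'$ be $k$ followed by a Borel nearest point projection onto $\Sigma'$. Then $|h|\le\ell$, and $h$ vanishes on $\{k\notin D_j\}$ and is constant on $\{k=z\}$. So (7) gives
$$\lambda\le|V(\{z\})|+\psi(D_j\setminus\{z\})+o(1),$$
and we let $j\to\infty$.

For (iv), take $Y\in L^\infty((0,l);\mathbb R^n)$ and replace $g(r)$ by $g(r)+t\int_0^rY$, moving $k$ accordingly. We may take $\ell=-t\int g'\cdot Y-\frac{t^2}2\int|Y|^2$. By Fubini's theorem,
$$\int w\cdot h\,\varphi_s=t\int_0^lY(r)\cdot V(g((r,l]))\,dr.$$
Now apply (7) to $Y$ and to $-Y$. □

If $\lambda>0$ in (iv), then $g'$ has the right continuous representative $\tau(r):=V(g((r,l]))/\lambda$, which has bounded variation. For Borel sets $I\subset(0,l)$,
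$$\lambda|D\tau|(I)\le\psi(g(I)),\qquad\text{and}\qquad\lambda\tau(l-)=V(\{g(l)\}).\tag{8}$$

## 4. The saving

In this section $\int f=0$. Let $G(\alpha)$ be the difference between $MK(f)$ and the minimum in (1). Let $m$ be the mass of passengers of an optimal network, as in Lemma 3.1(iii).

**Theorem 4.1.** *For small $\alpha$ one has*
$$c\,\alpha^{(n+1)/2}\le G(\alpha)\le\alpha m,\qquad m=o(1).$$
*If $f\in L^p$, $1<p\le\infty$, then $m\le C\alpha^{(n-1)/(2p')}$. In particular, for bounded $f$ the saving has exact order $\alpha^{(n+1)/2}$, and $m$ has exact order $\alpha^{(n-1)/2}$.*

*Proof.* *Step 1. The lower bound.* Let $\gamma_0$ be optimal for $MK(f)$. There are $L>0$ and a unit vector $e$ such that the pairs $(x,y)$ with
$$l:=|x-y|\ge L,\qquad\xi\cdot e\ge1/2,\quad\text{where }\xi:=(x-y)/l,$$
have positive $\gamma_0$-measure. Fix such a pair. Let $\alpha\le L/64$ and $S_z:=[z,z+\alpha e]$, where
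$$z=y+t\xi+\eta,\qquad L/4\le t\le L/2,\qquad\eta\perp\xi,\qquad|\eta|\le\sqrt{\alpha L}/8.$$

Then $|z-y|\le t+\alpha/32$. The component of $x-z-\alpha e$ along $\xi$ lies in $[L/4,\,l-t-\alpha/2]$, and its orthogonal component has norm at most $\sqrt{\alpha L}/4$. Hence $|x-z-\alpha e|\le l-t-\alpha/2+\alpha/8$, and so
$$d_{S_z}(x,y)\le|x-y|-\alpha/4.$$
These points $z$ fill a set of volume $c\alpha^{(n-1)/2}$ in the $L$-neighbourhood of $\Omega$. For every $z$ we have $G(\alpha)\ge\int(|x-y|-d_{S_z})\,d\gamma_0$, with a nonnegative integrand. Averaging over that neighbourhood proves the lower bound.

*Step 2. The upper bounds.* Lemma 3.1(iii) gives $G(\alpha)\le\alpha m$. Let $0\in\Sigma$, and let $y_0$ be a point of $A\cup B$ of largest norm. By symmetry assume $y_0\in B$.

For $x\in A\setminus\{0\}$, Lemma 3.1(ii) gives $|x-y_0|\ge|x|+|y_0|-2\alpha$. By (4), $|\hat x+\hat y_0|^2\le8\alpha/|x|$. So $x$ is within distance $\sqrt{8\alpha\operatorname{diam}\Omega}$ of the line $\mathbb Ry_0$. Thus $|A|\le C\alpha^{(n-1)/2}$. Since $m\le\int_A|f|$, we conclude by absolute continuity of the integral and by Hölder's inequality. □

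A consequence is that a city which pays for its network by the unit of length never builds a very short one.

**Corollary 4.1.** *There is $\alpha_*>0$ such that, whatever the price $P>0$, no minimizer of $MK(f,\Sigma)+P\mathcal H^1(\Sigma)$ has length in $(0,\alpha_*)$.*

*Proof.* The function $G(\alpha)/\alpha$ is positive, and it is upper semicontinuous by (a) and (3). It tends to zero at $0$ and at $\infty$. Let $P_*$ be its maximum and $\alpha_*$ its smallest maximum point. A network of length $\alpha\in(0,\alpha_*)$ has net gain less than $(P_*-P)\alpha$. It is beaten by a point if $P\ge P_*$, and by an optimal network for the budget $\alpha_*$ if $P<P_*$. □

We do not prove that $G(\alpha)/\alpha^{(n+1)/2}$ converges for general continuous $f$. In the following case it does.

**Proposition 4.1.** *Let $n\in\{2,3\}$. Let $f\in C_c(\Omega)$, extended by zero, be odd in $x_n$ and nonnegative for $x_n>0$. Put*
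$$J(z'):=\frac{2\omega_{n-1}}{n+1}\int_0^\infty t^{(n-1)/2}f(z',t)\,dt.$$
*Then $G(\alpha)/\alpha^{(n+1)/2}\to\max J$. If optimal networks converge to a point $(z',s)$ along a sequence $\alpha\to0$, then $z'$ maximizes $J$, and $s=0$ when $n=2$.*

*Proof.* The potential $x_n$ shows that transport by reflection is optimal for $MK(f)$. Let $\Sigma$ have length at most $\alpha$, and let $[t_0-\beta\alpha/2,\,t_0+\beta\alpha/2]$ be the range of $x_n$ on $\Sigma$, so that $0\le\beta\le1$. Test (2) with $x_n-t_0$ truncated between $\pm\rho_\Sigma$. This gives
$$MK(f)-MK(f,\Sigma)\le\int Hf,\qquad H:=\operatorname{sign}(x_n-t_0)\,(|x_n-t_0|-\rho_\Sigma)^+.$$
For a vertical segment centred on $\{x_n=0\}$, the reflection plan shows that equality holds.

Let $\alpha\to0$, with points $z_\alpha\in\Sigma_\alpha$ converging to $(z',s)$ and with $\beta\to\beta_0$. Write $x=(z_\alpha'+\sqrt\alpha\,y,t)$. For $t\ne s$, uniformly in $q\in\Sigma_\alpha$,
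$$|x-q|=|t-q_n|+\frac{\alpha|y|^2}{2|t-s|}+o(\alpha).$$
Hence $H/\alpha\to\frac12\operatorname{sign}(t-s)\big(\beta_0-|y|^2/|t-s|\big)^+$.

Moreover $|H|\le\alpha/2$. Where $H\ne0$ we have $|x-z_\alpha|\le|t-z_{\alpha,n}|+2\alpha$, so $|y|^2\le4|x-z_\alpha|$. Dominated convergence and the oddness of $f$ now give
$$\alpha^{-\frac{n+1}2}\int Hf\to\beta_0^{\frac{n+1}2}\frac{\omega_{n-1}}{n+1}\int_0^\infty\big(\phi(t-s)+\phi(t+s)\big)f(z',t)\,dt,$$
where $\phi(t):=\operatorname{sign}(t)|t|^{(n-1)/2}$.

For $n\le3$ and $t>0$ one has $0\le\phi(t-s)+\phi(t+s)\le2\phi(t)$. The upper inequality is strict if $n=2$ and $s\ne0$. So the limit is at most $J(z')$, strictly so if $n=2$, $s\neq0$ and $J(z')>0$. The vertical segments of length $\alpha$ centred at $(z',0)$ attain $J(z')$. All the assertions follow. □

The transport density at $(z',0)$ is $\int_0^\infty f(z',t)\,dt$. The first line therefore need not be built where the traffic is heaviest.

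## 5. Absence of branching points

Our main result is the following.

**Theorem 5.1.** *Let $\int f=0$ and $f\in L^p(\Omega)$ with $p_*\le p\le\infty$. There is $\alpha_0>0$ such that for $\alpha<\alpha_0$ every optimal network is an arc of length $\alpha$. Its total curvature $\kappa$ satisfies*
$$\kappa\le C\alpha^{-(n-1)/2}\sup_z\int_{B_{4\alpha}(z)}|f|.\tag{9}$$
*In particular $\kappa=o(1)$, and $\kappa=O(\alpha^{(n+1)/2-n/p})$. If $f$ is bounded, the arc is $C^{1,1}$ up to its ends, with curvature at most $C\alpha^{(n-1)/2}$.*

*Proof.* *Step 1. Most passengers come from far away.* Since $n/p_*'=(n-1)/2$, Hölder's inequality gives
$$\sup_z\int_{B_r(z)}|f|\le Cr^{(n-1)/2}\sup_z\|f\|_{L^{p_*}(B_r(z))}=o(r^{(n-1)/2}).\tag{10}$$
By Theorem 4.1, $M=2m\ge c\alpha^{(n-1)/2}$. Thus (5) yields $\limsup\varepsilon\le1/R$ for every $R$, that is, $\varepsilon=o(1)$.

*Step 2. There are only two noncut points.* Let $x\in A\setminus\Sigma$ and $y\in B\setminus\Sigma$. By Lemma 3.1(ii), the vectors $x-k(x)$ and $y-k(y)$ satisfy the hypothesis of (4) with $h=\alpha$. Hence
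$$|w(x)+w(y)|^2\le2\alpha\Big(\frac1{\rho(x)}+\frac1{\rho(y)}\Big).\tag{11}$$
The left side is also at most $4$, so it is at most $4(\sigma(x)+\sigma(y))$.

Put $W:=\int w\varphi_s^+$. By Lemma 3.2(i), $\int w\varphi_s^-=-W$. Integrating against $\varphi_s^+(x)\varphi_s^-(y)$ gives
$$2m^2-2|W|^2\le8m^2\varepsilon.$$
Since $\varphi_s^+$ is the restriction of $\varphi_s$ to $\{f>0\}$, we get $\Lambda\ge|W|\ge m(1-4\varepsilon)$. Lemma 3.2(ii) then gives
$$\lambda\ge m(1-12\varepsilon).\tag{12}$$

Every noncut point has $\psi$-mass at least $\lambda$, while $\psi(\Sigma)=2m$. If $\varepsilon<1/36$, there is no room for three of them. So $\Sigma$ is an arc by (c). Parametrize it by length as $g:[0,\alpha]\to\Sigma$. By (8) and (12),
$$\kappa\le\frac{2m-2\lambda}\lambda=o(1).$$

*Step 3. Passengers who use interior points come from nearby.* Put $e:=\tau(\alpha-)$. By (8) and Lemma 3.2(i),
$$\int|w\cdot e|\varphi_s=2\int(w\cdot e)^+\varphi_s\ge2\lambda.$$
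Therefore $\int(1-|w\cdot e|+\sigma)\varphi_s\le26\varepsilon m$. It follows that each of $A\setminus\Sigma$ and $B\setminus\Sigma$ contains a point $y$ with
$$1-|w(y)\cdot e|+\sigma(y)\le26\varepsilon.$$

Let $x\in(A\cup B)\setminus\Sigma$ satisfy $k(x)=g(t)$ with $0<t<\alpha$. Since $g(t)$ is nearest to $x$,
$$w(x)\cdot\tau(t+)\le0\le w(x)\cdot\tau(t-).\tag{13}$$
In particular $|w(x)\cdot e|\le\kappa$. Apply (11) to $x$ and to the above point $y$ of the other support. For small $\alpha$ this gives
$$(1-26\varepsilon-\kappa)^2\le\frac{2\alpha}{\rho(x)}+52\varepsilon,$$
and hence $\rho(x)<3\alpha$. Thus $\psi(g((0,\alpha)))\le\int_{B_{4\alpha}}|f|$.

Since $\lambda\ge c\alpha^{(n-1)/2}$, (8) proves (9). The stated rate follows from Hölder's inequality.

*Step 4. Bounded densities.* We use an absorption argument of the kind found in [15]. Let $I=(r,s]\subset(0,\alpha)$ and $\kappa_I:=|D\tau|(I)$. If $x\in(A\cup B)\setminus\Sigma$ and $k(x)\in g(I)$, then (13) gives $|w(x)\cdot\tau(r)|\le\kappa_I$. By Step 3, $x$ lies in $B_{4\alpha}$ and in the slab
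$$|(x-g(r))\cdot\tau(r)|\le|I|+3\alpha\kappa_I.$$
Consequently
$$c\alpha^{(n-1)/2}\kappa_I\le\psi(g(I))\le C\alpha^{n-1}(|I|+\alpha\kappa_I).$$
For small $\alpha$ the term containing $\kappa_I$ on the right can be absorbed, which leaves $\kappa_I\le C\alpha^{(n-1)/2}|I|$. □

For the topological conclusion and for (9), the integrability of $f$ was used only through (10).

## 6. Sharpness of the exponent

By (a), a limit of networks of length at most one has length at most one. Below $p_*$, this is the only restriction on the limits of rescaled optimal networks. Let $X_p$ be the Banach space of functions $f\in L^p(\Omega)$ with $\int f=0$.

**Theorem 6.1.** *Let $1\le p<p_*$. Every $f$ in a dense $G_\delta$ subset of $X_p$ has the following property. For every network $K\subset\mathbb R^n$ with $\mathcal H^1(K)\le1$ there are budgets $\alpha_j\to0$ such that, for any choice of optimal networks $\Sigma_j$, suitable translates of $\Sigma_j/\alpha_j$ converge to $K$ in the Hausdorff distance. For such $f$, the least number of noncut points of an optimal network is unbounded as $\alpha\to0$.*

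The proof uses two lemmas. The first builds a small district that needs a prescribed shape.

**Lemma 6.1.** *Let $K$ be a network of length one and let $\eta>0$. There are $\zeta\in C_c^\infty(\mathbb R^n)$ with $\int\zeta=0$, and $\beta>0$, such that*
$$MK(\zeta,\Sigma)\ge MK(\zeta,K)+\beta$$
*for every network $\Sigma$ with $\mathcal H^1(\Sigma)\le1$ and $d_H(\Sigma,K)\ge\eta$.*

*Proof.* Let $\nu:=\sum c_i\delta_{q_i}$, where the $q_i$ are distinct and dense in $K$, all $c_i\ne0$, $\sum|c_i|=1$ and $\sum c_i=0$. Then $MK(\nu,K)=0$.

If $MK(\nu,\Sigma)=0$, then by (2) the measure $\nu$ is concentrated on $\Sigma$, so $K\subset\Sigma$. When $\mathcal H^1(\Sigma)\le1$, this forces $\Sigma=K$ by (a).

If $\operatorname{dist}(\Sigma,K)\ge1$, then $d_\Sigma$ is the Euclidean distance on $K$, and $MK(\nu,\Sigma)=MK(\nu)>0$. The remaining networks in the statement lie in a compact family that does not contain $K$. By (3), there is $\beta>0$ with $MK(\nu,\Sigma)\ge3\beta$ for all the networks in the statement.

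Let $\zeta$ be a mollification of $\nu$ at scale $\beta$. By (2), $|MK(\zeta,\Sigma)-MK(\nu,\Sigma)|\le\beta$ for every $\Sigma$. □

The second lemma shows that such a district does not interact with the rest of the city.

**Lemma 6.2.** *Let $Q$ be compact and convex, let $z\notin Q$, and let $R>0$. For small $\alpha$ the following holds. If $f_0$ and $f_1$ have zero integral and are supported in $Q$ and $\bar B_{R\alpha}(z)$ respectively, and if $\operatorname{diam}\Sigma\le\alpha$, then*
$$MK(f_0+f_1,\Sigma)=MK(f_0,\Sigma)+MK(f_1,\Sigma).$$

*Proof.* The inequality $\le$ follows from (2). For the converse, take an optimal plan between $f_0^++f_1^+$ and $f_0^-+f_1^-$. It suffices to show that it moves no mass between $Q$ and the ball.

Otherwise, by mass balance, it moves mass in both directions. Its support then contains pairs $(x,y')$ and $(x',y)$ with $x,y\in Q$ and $x',y'\in\bar B_{R\alpha}(z)$. Cyclical monotonicity gives
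$$d_\Sigma(x,y')+d_\Sigma(x',y)\le d_\Sigma(x,y)+d_\Sigma(x',y').$$
Hence $|x-z|+|z-y|-|x-y|\le(4R+2)\alpha$. The left side has a positive minimum on $Q\times Q$, because $z\notin Q$ and $Q$ is convex. This is a contradiction for small $\alpha$. □

*Proof of Theorem 6.1.* Let $K$ have length one and let $\eta>0$. Denote by $U(K,\eta)$ the set of $f\in X_p$ for which there is $\alpha<\eta$ such that every optimal $\Sigma$ has a translate of $\Sigma/\alpha$ at Hausdorff distance less than $\eta$ from $K$.

*Step 1. $U(K,\eta)$ is open.* For fixed $\alpha$, the admissible networks form a compact family. By (2) and (3), $MK(f,\Sigma)$ is jointly continuous in $f$ and $\Sigma$. So every limit of optimal networks for $f_j\to f$ is optimal for $f$, and openness follows.

*Step 2. $U(K,\eta)$ is dense.* Bounded nonzero functions $f_0\in X_p$ with compact support in $\Omega$ are dense in $X_p$. Fix one. The convex hull $Q$ of its support is compact in $\Omega$, so we may choose $z\in\Omega\setminus Q$.

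Since $p<p_*$, there is $\theta$ with
$$n/p'<\theta<(n-1)/2.$$
With $\zeta$ and $\beta$ from Lemma 6.1, put
$$\zeta_\alpha(x):=\alpha^{\theta-n}\zeta\big((x-z)/\alpha\big).$$
Then $\|\zeta_\alpha\|_p=\alpha^{\theta-n/p'}\|\zeta\|_p\to0$, and
$$MK(\zeta_\alpha,z+\alpha\Sigma)=\alpha^{1+\theta}MK(\zeta,\Sigma).$$

Let $\alpha$ be small and let $\Sigma$ be optimal for $f_0+\zeta_\alpha$. Compare it with $z+\alpha K\subset\Omega$. Lemma 6.2, together with Theorem 4.1 for the bounded function $f_0$, gives
$$MK(\zeta_\alpha,\Sigma)-MK(\zeta_\alpha,z+\alpha K)\le MK(f_0)-MK(f_0,\Sigma)\le C\alpha^{(n+1)/2}<\beta\alpha^{1+\theta}.$$
By Lemma 6.1, $d_H((\Sigma-z)/\alpha,K)<\eta$. Thus $f_0+\zeta_\alpha\in U(K,\eta)$ for all small $\alpha$.

*Step 3. Conclusion.* Networks of length one are dense among those of length at most one, since the missing length can be attached inside an arbitrarily small ball. Choose a dense sequence $K_i$ of them. By Baire's theorem, $\bigcap_{i,j}U(K_i,1/j)$ is a dense $G_\delta$ set. A diagonal choice gives the first assertion.

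For the second, let $K$ be a star of $N\ge3$ segments of length $1/N$. Suppose infinitely many $\Sigma_j$ have at most $q$ noncut points. By (c) and the Arzelà–Ascoli theorem, $K$ is then the union of at most $q-1$ Lipschitz paths of total length at most one. Each tip of $K$ must be an end of one of these paths. Otherwise a segment next to it would be covered twice, and the total length would exceed one. So $N\le2(q-1)$, and $N$ was arbitrary. □

If $n\ge4$, the range $n/(n-1)\le p<p_*$ is nonempty. In it, [12, Theorem 1.7] applied to $\varphi_s$ shows that every optimal network is a finite tree. Theorem 6.1 shows that, generically, the number of its endpoints nevertheless has no bound as $\alpha\to0$.

## 7. Unequal masses

If $\int f\ne0$, a fixed amount of mass must use the network however short it is. The threshold $p_*$ then disappears, but a third endpoint becomes possible. The following theorem covers in particular the average distance problem.

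**Theorem 7.1.** *Let $f\in L^1(\Omega)$ and $\int f\ne0$. For small $\alpha$ every optimal network is one of the following:*

*(i) an arc, any two of whose tangent vectors form an angle at most $\pi/3+o(1)$;*

*(ii) a tripod whose legs have total curvature $o(1)$ and make angles $2\pi/3+o(1)$ with one another.*

*Proof.* Here $M\ge|\int f|$, so (5) gives $\varepsilon=o(1)$. By Lemma 3.2(ii) and (iii),
$$(1-8n\varepsilon)\Lambda\le\lambda\le\Lambda.$$

Let $z_i$ be distinct noncut points and put $v_i:=V(\{z_i\})$. Then $|v_i|\ge\lambda$, and $|v_i+v_j|\le\Lambda$ for $i\ne j$. We count such vectors as one counts edges at a Steiner point (compare [7]). Four of them would give
$$6\Lambda^2\ge\sum_{i<j}|v_i+v_j|^2=2\sum_i|v_i|^2+\Big|\sum_iv_i\Big|^2\ge8\lambda^2,$$
which is impossible for small $\alpha$. By (c), $\Sigma$ is an arc or a tripod.

For an arc, Lemma 3.2(iv) gives $|\tau(r)-\tau(s)|\le\Lambda/\lambda=1+o(1)$. This is (i).

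For a tripod, apply (8) to each leg. The vectors $v_i/\lambda$ are the unit tangents at the three endpoints. With $\bar v:=v_1+v_2+v_3$,
$$3\lambda^2+|\bar v|^2=\sum_{i<j}|v_i+v_j|^2\le3\Lambda^2.$$
So $|\bar v|=o(\Lambda)$, and these tangents make angles $2\pi/3+o(1)$.

Put $\Sigma^\circ:=\Sigma\setminus\{z_1,z_2,z_3\}$. For a Borel set $E\subset k^{-1}(\Sigma^\circ)$ and $u:=\int_Ew\varphi_s$,
$$3\Lambda^2\ge\sum_i|u+v_i|^2=3|u|^2+2u\cdot\bar v+3\lambda^2.$$
Thus $|u|=o(\Lambda)$ uniformly in $E$. Summing over the signed coordinate directions gives $\psi(\Sigma^\circ)\le2n\sup_E|u|=o(\Lambda)$. By (8), the legs have total curvature $o(1)$. □

Case (ii) occurs for a smooth density and all small budgets. In particular, equality of the masses is essential in Theorem 5.1.

**Example 7.1.** Let $a_1,a_2,a_3$ be unit vectors with zero sum, and let $r:=10^{-3}$. Let $\chi$ be a smooth radial probability density supported in $B_r$. Take $\Omega:=B_2$ and $f:=\sum_i\chi(\cdot-a_i)$. We claim that $T:=\bigcup_i[0,\alpha a_i/3]$ is optimal for every $\alpha\le1$. The proof is a calibration of the type used for Steiner trees in [9].

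On $B_r(a_i)$ put $k:=\alpha a_i/3$ and $w:=(x-k)/|x-k|$, so that $|w-a_i|\le3r$. By symmetry, $\int_{B_r(a_i)}wf=\lambda a_i$ with a common $\lambda\ge1-3r$. Hence $\int wf=0$ and $\int w\cdot k\,f=\lambda\alpha$.

We first check that $\int(w\cdot e)^+f\le\lambda$ for every unit vector $e$. If $|a_i\cdot e|>3r$ for all $i$, the integral equals $\lambda\sum_i(a_i\cdot e)^+$. This is at most $\lambda$, because every partial sum of the $a_i$ has norm at most one. If instead $|a_3\cdot e|\le3r$, say, then
$$\sum_i(a_i\cdot e)^+=\frac12\sum_i|a_i\cdot e|\le\frac{\sqrt3+3r}2.$$
The integral is then at most $(\sqrt3+3r)/2+9r<\lambda$. Thus $|\int_Ewf|\le\lambda$ for every Borel set $E$.

Now let $\mathcal H^1(\Sigma)\le\alpha$, and let $k':\Omega\to\Sigma$ be Borel with finitely many values. These values lie in a finite tree $T'\subset\Sigma$. Choose a root $o\in T'$, and let $\tau$ be the unit tangent pointing away from it. For $q\in T'$, let $E_q$ be the set of $x$ for which $q$ lies on the arc of $T'$ from $o$ to $k'(x)$. Fubini's theorem gives
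$$\int w\cdot k'f=\int w\cdot(k'-o)f=\int_{T'}\tau(q)\cdot\Big(\int_{E_q}wf\Big)d\mathcal H^1(q)\le\lambda\alpha.$$
Therefore
$$\int|x-k'|f\ge\int w\cdot(x-k')f\ge\int w\cdot(x-k)f\ge MK(f,T).$$
The infimum of the left side over such maps $k'$ is $\int\rho_\Sigma f=MK(f,\Sigma)$. This proves the claim.
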